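# Lavrentiev prox-regularization with a fixed parameter for elliptic optimal control with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lavrentiev prox-regularization is studied for linear-quadratic elliptic problems with distributed control, positive control cost, pointwise state constraints and no control constraints. The question is whether the Lavrentiev parameter $\lambda$ can be kept fixed. For an upper state bound, the original iteration then fails to converge strongly to the optimal control, except possibly in two degenerate cases. This defect is removed by adding to the objective function one linear term that contains the previous multiplier. If the previous iterates are weighted by $k/(k+3)$, the controls converge strongly for every fixed $\lambda>0$ and every feasible problem. Under a Slater condition and for regular state bounds, the error after $k$ steps is $O(\sqrt{\lambda/k})$. Without weights, strong convergence is proved under a Slater condition, using a switching rule if there are two bounds.

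**Mathematical subject classification:** 49J20, 49M29, 49M37.

**Key words:** optimal control, pointwise state constraints, Lavrentiev regularization, prox regularization, fixed regularization parameter, convergence rate.

## 1 Introduction

The multipliers of pointwise state constraints are in general only measures (see [3]). Lavrentiev regularization replaces the constraint $y_a\le y\le y_b$ by $y_a\le y+\lambda u\le y_b$ and thereby yields multipliers in $L^2$, see [10, 11]. The price is a regularization error, for which bounds of the order $\sqrt\lambda$ are known under suitable assumptions (see for example [4]). Thus accuracy requires small values of $\lambda$, and then the regularizing effect is lost.

Gugat [6] proposed to center the regularization at the previous control, that is, to impose the bounds on $y+\lambda_k(u-u_k)$. He proved convergence for suitable parameters $\lambda_k\to0$. A main attraction of prox methods, however, is that their parameter need not tend to zero (see [15]). Examples 1 and 2 in [6], where the constraints are active nowhere or everywhere, suggest that this might be so here as well. We therefore ask:

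*Can Lavrentiev prox-regularization find the exact optimal control with a fixed parameter $\lambda$?*

For an upper bound, the iteration of [6] cannot do so unless the constraint is superfluous or active everywhere (Proposition 3.2). The reason is that the regularization enters the optimality system twice, as $\lambda u$ in the constraint and as $\lambda\mu$ in the gradient equation, where $\mu$ is the multiplier. Only the first term is centered in [6].

We center both terms, at $\theta_ku_k$ and $\theta_k\mu_k$, with weights $\theta_k\in[0,1]$. Then the answer is positive for every $\lambda>0$, for the problem without control constraints and with positive control cost.

- For $\theta_k=k/(k+3)$ the controls converge strongly whenever the problem is feasible (Theorem 4.1). In contrast, Theorem 5.4 in [6] requires $\lambda_k\to0$, a Slater control, a bounded optimal control and a parameter rule that involves this control.
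- Under a Slater condition and for regular bounds, the error for these weights is $O(\sqrt{\lambda/k})$ (Corollary 4.2). This is the classical bound with $\lambda/k$ in place of $\lambda$.
- For a constant weight $\theta<1$, the controls converge linearly to the non-prox solution with the smaller parameter $(1-\theta)\lambda$ (Theorem 4.3).
- For $\theta_k=1$, strong convergence holds under a Slater condition. If there are two bounds, a switching rule is used (Theorem 5.2).

To our knowledge, all earlier general convergence results for the Lavrentiev regularization of state constraints require $\lambda\to0$. The closest relative of our method is the augmented Lagrangian method, which for convex problems can be run with a fixed penalty (see [15], and [2] for problems without multipliers). A version for state constraints is studied in [8]; its penalty parameters stay bounded only in exceptional cases. In section 6 we give a family of problems where the worst-case error of our method has the order $k^{-1/2}$, whereas that of the classical fixed-penalty method is at least of the order $k^{-1/4}$.

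The proofs rest on the observation that centering both terms turns the multipliers into the iterates of an implicit heavy ball method (cf. [1]) for the dual problem, although the algorithm contains no extrapolation. Primal-dual dynamics of Hamiltonian type have been used for finite-dimensional problems in [13]. The weights $k/(k+3)$ and the type of Lyapunov function in section 4 come from the theory of Nesterov's acceleration, see [7, 16].

Section 2 states the problem and section 3 the method. Convergence is proved in sections 4 and 5, and section 6 contains two examples.

## 2 The Elliptic Problem

Let $N\in\{2,3\}$ and let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2(\Omega)$, and $z_\pm=\max\{\pm z,0\}$. Define
$$a(y,\varphi)=\int_\Omega\sum_{i,j=1}^Na_{ij}\,\partial_{x_i}y\,\partial_{x_j}\varphi+a_0\,y\varphi\,dx .$$
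The coefficients belong to $L^\infty(\Omega)$. The matrix $(a_{ij})$ is uniformly elliptic but need not be symmetric, and $a_0\ge0$ is not identically zero.

For $u\in L^2(\Omega)$, the state $y=Su\in H^1(\Omega)$ solves the Neumann problem $a(y,\varphi)=(u,\varphi)$ for all $\varphi\in H^1(\Omega)$. The operator $S$ on $L^2(\Omega)$ is injective. Since $a$ is coercive, there is $c_0>0$ with
$$(Su,u)\ge c_0\|Su\|^2\quad\text{for all }u\in L^2(\Omega).\tag{1}$$
In particular, $\lambda I+S$ is boundedly invertible for $\lambda>0$. We use two standard facts.

**(F1)** $S$ and $S^*$ are compact from $L^2(\Omega)$ to $L^\infty(\Omega)$. This follows from Hölder regularity up to the boundary, see [12].

**(F2)** For $\alpha>0$, the resolvent $R_\alpha=S(\alpha I+S)^{-1}$ and its adjoint map every function $f\ge0$, $f\ne0$ to a function that is positive almost everywhere. This follows from the weak maximum principle and the weak Harnack inequality, see [5, Theorem 8.18].

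Let $y_d\in L^2(\Omega)$, $\kappa>0$ and $y_b\in L^\infty(\Omega)$ be given. Let either $y_a\in L^\infty(\Omega)$ with $y_a\le y_b$, or $y_a\equiv-\infty$. Define
$$K(u)=\tfrac12\|Su-y_d\|^2+\tfrac\kappa2\|u\|^2,\qquad C=\{y\in L^2(\Omega):y_a\le y\le y_b\},\qquad\sigma(\mu)=\sup_{y\in C}(y,\mu).$$
We consider the problem
$$\mathbf P:\qquad\text{minimize }K(u)\quad\text{subject to}\quad Su\in C .$$
Throughout we assume that $\mathbf P$ has a feasible point. Then it has a unique solution $u_*$. Put $y_*=Su_*$ and $\omega_*=K(u_*)$.

A *Slater control* is a function $\bar u\in L^2(\Omega)$ with
$$y_a+\bar\epsilon\le S\bar u\le y_b-\bar\epsilon\quad\text{for some }\bar\epsilon>0 .\tag{2}$$
Its existence is assumed only where this is stated.

## 3 Primal-Dual Lavrentiev Prox Regularization

For $\lambda>0$ and $v,\nu\in L^2(\Omega)$ we consider the auxiliary problem
$$\mathbf P_\lambda(v,\nu):\qquad\text{minimize }K(u)-\lambda(\nu,u)\quad\text{subject to}\quad Su+\lambda(u-v)\in C .$$

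**Lemma 3.1.** *Problem $\mathbf P_\lambda(v,\nu)$ has a unique solution $u$. It is characterized by the existence of a multiplier $\mu\in L^2(\Omega)$, which is unique, such that*
$$K'(u)+S^*\mu+\lambda(\mu-\nu)=0,\qquad w:=Su+\lambda(u-v)\in C,\qquad(w,\mu)=\sigma(\mu).\tag{3}$$

**Proof.** As in [10], we take $w$ as the unknown. The map $u\mapsto w$ is an affine homeomorphism of $L^2(\Omega)$, so a strongly convex quadratic function of $w$ is minimized over $C$. Its gradient is $-\mu$, where $\mu=-(\lambda I+S^*)^{-1}(K'(u)-\lambda\nu)$. The unique minimizer is characterized by $(\mu,w'-w)\le0$ for all $w'\in C$. $\square$

The last two conditions in (3) imply $w\in\partial\sigma(\mu)$. They also imply that $w=y_b$ where $\mu>0$ and $w=y_a$ where $\mu<0$.

Problem $\mathbf P_\beta(0,0)$ is the non-prox Lavrentiev regularization with the parameter $\beta>0$. We denote its solution, multiplier and optimal value by $u^\beta$, $\mu^\beta$ and $\omega(\beta)$.

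**Primal-Dual Lavrentiev Prox-Regularization Algorithm:**

> **Start:** Choose $\lambda>0$. Set $u_0=\mu_0=0$.
>
> **Step $k\ge0$:** Choose $\theta_k\in[0,1]$ and solve $\mathbf P_\lambda(\theta_ku_k,\theta_k\mu_k)$.
>
> Let $u_{k+1}$ be the solution and $\mu_{k+1}$ the multiplier.
>
> Go to step $k+1$.

We write $y_k=Su_k$ and $w_{k+1}=y_{k+1}+\lambda(u_{k+1}-\theta_ku_k)$. The operators in (3) are the same in all steps. Only the data $v$ and $\nu$ change.

### 3.1 Why the multiplier has to be centered

In the algorithm of [6], the control $u_{k+1}$ minimizes $K(u)+\frac{\varepsilon_k}2\|u-u_k\|^2$ subject to $Su+\lambda_k(u-u_k)\in C$.

**Proposition 3.2.** *Assume that $\operatorname{ess\,inf}(y_*-y_a)>0$, which holds in particular if $y_a\equiv-\infty$. Let $(u_k)_k$ be generated by the algorithm of [6] with $\lambda_k\to\lambda>0$ and bounded $\varepsilon_k\ge0$. If $\|u_k-u_*\|\to0$, then $K'(u_*)=0$ or $y_*=y_b$ almost everywhere.*

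**Proof.** As in Lemma 3.1, the function
$$-(\lambda_kI+S^*)^{-1}\big(K'(u_{k+1})+\varepsilon_k(u_{k+1}-u_k)\big)$$
is normal to $C$ at $Su_{k+1}+\lambda_k(u_{k+1}-u_k)$. In the limit, $\mu=-(\lambda I+S^*)^{-1}K'(u_*)$ is normal to $C$ at $y_*$. Hence $\mu\ge0$, and $y_*=y_b$ where $\mu>0$.

Let $0\le f\in L^2(\Omega)$ and $h=-(\frac\lambda2I+S)^{-1}f$. Then $Sh=-R_{\lambda/2}f$ is bounded and nonpositive, so $u_*+th$ is feasible for small $t>0$. Therefore
$$0\le(K'(u_*),h)=\big(\mu,(\lambda I+S)(\tfrac\lambda2I+S)^{-1}f\big)=(\mu,2f-R_{\lambda/2}f).$$
Thus $2\mu\ge R_{\lambda/2}^*\mu$. By (F2), either $\mu=0$ or $\mu>0$ almost everywhere. $\square$

### 3.2 A second order recursion for the multipliers

Define the self-adjoint operators
$$W=\kappa I+S^*S,\qquad M=W^{-1},\qquad B=SM+MS^* .$$
We write $|u|_W^2=(Wu,u)=\kappa\|u\|^2+\|Su\|^2$, $(z,z')_M=(Mz,z')$ and $|z|_M^2=(z,z)_M$. Both norms are equivalent to $\|\cdot\|$, and $|Mz|_W=|z|_M$.

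With $\hat u=MS^*y_d$ we have $K(u)=K(\hat u)+\frac12|u-\hat u|_W^2$. The function $u\mapsto K(u)+(Su,\mu)$ is minimized by $U(\mu)=\hat u-MS^*\mu$. The negative dual function of $\mathbf P$ is
$$\Phi(\mu)=\sigma(\mu)-K(U(\mu))-(SU(\mu),\mu)=\sigma(\mu)-K(\hat u)-(S\hat u,\mu)+\tfrac12|S^*\mu|_M^2 .\tag{4}$$
It is convex, and $\Phi-\sigma$ has the gradient $-SU(\mu)$. In general $\Phi$ has no minimizer in $L^2(\Omega)$. Finally, put
$$c_1=\frac{\|y_d\|^2}{2\kappa c_0},\qquad q(z)=(Bz,z)-2(\hat u,z)+c_1 .$$

**Lemma 3.3.** *For all $z\in L^2(\Omega)$ and $\beta>0$ we have*
$$(Bz,z)\ge2\kappa c_0\|SMz\|^2,\qquad q(z)\ge0,\tag{5}$$
$$\Phi(z)+\omega_*\ge\tfrac12|U(z)-u_*|_W^2,\tag{6}$$
$$\Phi(\mu^\beta)+\tfrac\beta2q(\mu^\beta)+\tfrac{\beta^2}2|\mu^\beta|_M^2=-\omega(\beta)+\tfrac\beta2c_1 .\tag{7}$$

**Proof.** Let $e=Mz$. By (1),
$$(Bz,z)=2(Se,We)=2\kappa(Se,e)+2(S(Se),Se)\ge2\kappa c_0\|Se\|^2 .$$
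Moreover, $2(\hat u,z)=2(y_d,Se)\le c_1+2\kappa c_0\|Se\|^2$. This proves (5).

Expansion around the minimizer $U(z)$ gives
$$\omega_*+(y_*,z)=K(U(z))+(SU(z),z)+\tfrac12|U(z)-u_*|_W^2 .$$
Since $(y_*,z)\le\sigma(z)$, we obtain (6).

For $z=\mu^\beta$, condition (3) yields $u^\beta=\hat u-M(S^*+\beta I)z$ and $\sigma(z)=(u^\beta,(S^*+\beta I)z)$. Hence
$$-\omega(\beta)=\sigma(z)-K(\hat u)-(\hat u,(S^*+\beta I)z)+\tfrac12|(S^*+\beta I)z|_M^2 .$$
Now (7) follows from
$$|(S^*+\beta I)z|_M^2=|S^*z|_M^2+\beta(Bz,z)+\beta^2|z|_M^2 .\qquad\square\tag{8}$$

For the iterates of the algorithm we define
$$\alpha_k=(1-\theta_k)\lambda,\qquad\eta_k=-K'(u_k)-S^*\mu_k,\qquad g_{k+1}=w_{k+1}-SU(\mu_{k+1}).$$
In particular, $\eta_0=S^*y_d$.

**Lemma 3.4.** *For all $k\ge0$ we have $g_{k+1}\in\partial\Phi(\mu_{k+1})$ and*
$$u_k=U(\mu_k)-M\eta_k,\qquad\eta_{k+1}=\lambda(\mu_{k+1}-\theta_k\mu_k),\tag{9}$$
$$g_{k+1}=\alpha_k\hat u-B\eta_{k+1}-\lambda M(\eta_{k+1}-\theta_k\eta_k).\tag{10}$$

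**Proof.** The inclusion follows from $w_{k+1}\in\partial\sigma(\mu_{k+1})$. The equations (9) follow from $K'(u)=W(u-\hat u)$ and the first equation in (3). They imply
$$y_{k+1}=SU(\mu_{k+1})-SM\eta_{k+1},$$
$$\lambda(u_{k+1}-\theta_ku_k)=\alpha_k\hat u-MS^*\eta_{k+1}-\lambda M(\eta_{k+1}-\theta_k\eta_k).$$
The sum of these equations gives (10). $\square$

**Remark 3.5.** If all weights are equal to one, then for $k\ge1$
$$\lambda^2M(\mu_{k+1}-2\mu_k+\mu_{k-1})+\lambda B(\mu_{k+1}-\mu_k)+\partial\Phi(\mu_{k+1})\ni0 .$$
This is an implicit heavy ball scheme with mass $\lambda^2M$ and friction $\lambda B$. The friction is not coercive, because $B$ is compact. In section 4 the weights supply additional friction. In section 5 the pointwise structure of $C$ takes its place.

## 4 Convergence for weights less than one

### 4.1 Weights that tend to one

**Theorem 4.1.** *Let $\lambda>0$ and $\theta_k=k/(k+3)$. Define $\beta_k=5\lambda/(k+2)$. Then for all $k\ge1$*
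$$\kappa\|u_k-u_*\|^2+\|y_k-y_*\|^2\le6\big(\omega_*-\omega(\beta_k)\big)+3c_1\beta_k .\tag{11}$$
*Moreover, $\lim_{k\to\infty}\|u_k-u_*\|=0$.*

**Proof.** Fix $z\in L^2(\Omega)$ with $\sigma(z)<\infty$ and define
$$\xi_k=\eta_k-\frac{3\lambda}{k+2}\,z,\qquad\gamma_k=\frac{2\lambda}{k+2},\qquad E_k=\Phi(\mu_k)-\Phi(z)+\tfrac12|\xi_k|_M^2 .$$
Since $\alpha_k=3\lambda/(k+3)$, we have
$$\xi_{k+1}=\eta_{k+1}-\alpha_kz=\lambda\big(\mu_{k+1}-\theta_k\mu_k-(1-\theta_k)z\big).$$
Moreover, $\eta_{k+1}-\theta_k\eta_k=\xi_{k+1}-\zeta_k$ with $\zeta_k=\theta_k\xi_k-(1-\theta_k)\gamma_kz$.

We apply the subgradient inequality for $g_{k+1}$ at the points $\mu_k$ and $z$ and add the results with the weights $\theta_k$ and $1-\theta_k$. By (10) this gives
$$\begin{aligned}\Phi(\mu_{k+1})-\theta_k\Phi(\mu_k)-(1-\theta_k)\Phi(z)&\le\tfrac1\lambda(g_{k+1},\xi_{k+1})\\&=\tfrac1\lambda\big(\alpha_k(\hat u-Bz)-B\xi_{k+1},\,\xi_{k+1}\big)-(\xi_{k+1}-\zeta_k,\xi_{k+1})_M .\end{aligned}$$
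Expanding the inequality $q(z+2\xi_{k+1}/\alpha_k)\ge0$, we see that the first term on the right is at most
$$\frac{\alpha_k^2}{4\lambda}\,q(z)=(1-\theta_k)\frac{\alpha_k}4\,q(z).$$
For the second term we use
$$-(\xi_{k+1}-\zeta_k,\xi_{k+1})_M\le\tfrac12|\zeta_k|_M^2-\tfrac12|\xi_{k+1}|_M^2,\qquad|\zeta_k|_M^2\le\theta_k|\xi_k|_M^2+(1-\theta_k)\gamma_k^2|z|_M^2 .$$
Hence
$$E_{k+1}\le\theta_kE_k+(1-\theta_k)\Big(\frac{\alpha_k}4q(z)+\frac{\gamma_k^2}2|z|_M^2\Big).$$

Let $t_k=k(k+1)(k+2)$. Then $t_0=0$, $t_{k+1}\theta_k=t_k$ and $t_{k+1}(1-\theta_k)=3(k+1)(k+2)$. Multiplication by $t_{k+1}$ and summation yield
$$\begin{aligned}t_kE_k&\le\frac{9\lambda}4q(z)\sum_{j=0}^{k-1}\frac{(j+1)(j+2)}{j+3}+6\lambda^2|z|_M^2\sum_{j=0}^{k-1}\frac{j+1}{j+2}\\&\le\frac{9\lambda}8k(k+1)\,q(z)+\frac{6\lambda^2k^2}{k+1}|z|_M^2 .\end{aligned}$$
Fix $k\ge1$ and put $h=\lambda/(k+2)$. Since $k(k+2)\le(k+1)^2$, we obtain
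$$E_k\le\tfrac98h\,q(z)+6h^2|z|_M^2 .$$

Now choose $z=\mu^\beta$ with $\beta=\beta_k=5h$. By (6), (7) and $q(z)\ge0$,
$$|U(\mu_k)-u_*|_W^2+|\xi_k|_M^2+13h^2|z|_M^2\le2\big(\omega_*-\omega(\beta)\big)+c_1\beta .\tag{12}$$
By (9) we have $u_k-u_*=U(\mu_k)-u_*-M\xi_k-3hMz$. The Cauchy–Schwarz inequality shows that $|u_k-u_*|_W^2$ is at most $1+1+\frac9{13}<3$ times the left-hand side of (12). This proves (11).

It remains to show that $\liminf_{\beta\to0}\omega(\beta)\ge\omega_*$. Consider a sequence of parameters $\beta\to0$ along which $\omega(\beta)$ has a finite limit. Then $u^\beta$ is bounded, and a subsequence converges weakly to some $\tilde u$. The functions $Su^\beta+\beta u^\beta\in C$ converge weakly to $S\tilde u$, so $\tilde u$ is feasible for $\mathbf P$. Hence $\omega_*\le K(\tilde u)\le\lim\omega(\beta)$. $\square$

We call the state bounds *regular* if they belong to $H^1(\Omega)$ and there is $L\ge0$ such that
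$$a(y_b,\varphi)\ge-L\int_\Omega\varphi\,dx,\qquad a(y_a,\varphi)\le L\int_\Omega\varphi\,dx\qquad\text{for all }0\le\varphi\in H^1(\Omega).$$
For $y_a\equiv-\infty$ the conditions on $y_a$ are omitted. Constant bounds are regular.

**Corollary 4.2.** *Assume that the bounds are regular and that (2) holds. Then the iterates of Theorem 4.1 satisfy, for all $k\ge1$,*
$$\kappa\|u_k-u_*\|^2+\|y_k-y_*\|^2\le\Big(\frac{30LK(\bar u)}{\bar\epsilon}+15c_1\Big)\frac\lambda{k+2}.$$

**Proof.** Let $\psi=Su^\beta-y_b-\beta L$. Since $Su^\beta+\beta u^\beta\le y_b$, we have $(\psi,\varphi)+\beta a(\psi,\varphi)\le0$ for all $0\le\varphi\in H^1(\Omega)$. The choice $\varphi=\psi_+$ gives $Su^\beta\le y_b+\beta L$. In the same way $Su^\beta\ge y_a-\beta L$.

Hence $(1-\tau)u^\beta+\tau\bar u$ is feasible for $\mathbf P$ if $\tau=\beta L/(\bar\epsilon+\beta L)$. Since $K$ is convex and nonnegative, $\omega_*\le\omega(\beta)+\beta LK(\bar u)/\bar\epsilon$. The assertion follows from (11). $\square$

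### 4.2 A constant weight

**Theorem 4.3.** *Let $\lambda>0$, $\theta_k=\theta\in(0,1)$ and $\alpha=(1-\theta)\lambda$. Then for all $k\ge0$*
$$|u_k-u^\alpha|_W^2\le c_2\,\theta^k,\qquad\text{where }c_2=4\|y_d\|^2+8\sup\{K(u):\|u\|\le\|u_*\|\}.$$

**Proof.** Let $z=\mu^\alpha$ and $w^\alpha=Su^\alpha+\alpha u^\alpha$. By (3), the pair $(u^\alpha,z)$ is a fixed point of the iteration, with $\eta=\alpha z$. Put $\xi_k=\eta_k-\alpha z$. Subtracting from (10) the same identity for the fixed point, we get
$$w_{k+1}-w^\alpha+SMS^*(\mu_{k+1}-z)=-B\xi_{k+1}-\lambda M(\xi_{k+1}-\theta\xi_k).$$
The left-hand side is a subgradient at $\mu_{k+1}$ of the convex function
$$\Psi(\mu)=\sigma(\mu)-(w^\alpha,\mu)+\tfrac12|S^*(\mu-z)|_M^2 .$$
We have $\Psi(z)=0$ and $\Psi(\mu)\ge\frac12|S^*(\mu-z)|_M^2$. As in the proof of Theorem 4.1, the subgradient inequalities at $\mu_k$ and $z$ give, together with (5),
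$$\Psi(\mu_{k+1})-\theta\Psi(\mu_k)\le-(\xi_{k+1}-\theta\xi_k,\xi_{k+1})_M\le\tfrac\theta2|\xi_k|_M^2-\tfrac12|\xi_{k+1}|_M^2 .$$
Hence $V_k=\Psi(\mu_k)+\frac12|\xi_k|_M^2$ satisfies $V_k\le\theta^kV_0$. By (9),
$$|u_k-u^\alpha|_W^2=|S^*(\mu_k-z)+\xi_k|_M^2\le4V_k .$$
From $\mu_0=0$, $\eta_0=S^*y_d$ and (8) we obtain
$$V_0\le|S^*z|_M^2+\alpha^2|z|_M^2+|S^*y_d|_M^2\le|u^\alpha-\hat u|_W^2+|\hat u|_W^2\le2\omega(\alpha)+\|y_d\|^2 .$$
Finally, $R_\alpha u_*$ is feasible for $\mathbf P_\alpha(0,0)$, and $\|R_\alpha\|\le1$ by (1). Thus $4V_0\le c_2$. $\square$

**Remark 4.4.** The constant $c_2$ depends neither on $\lambda$ nor on $\theta$. Hence every error bound $\|u^\alpha-u_*\|=O(\alpha^r)$ for the non-prox method carries over to a fixed $\lambda$, up to a logarithm. For a given large number $k$ of steps, choose $1-\theta=2r\ln(k)/k$. Then $\theta^{k/2}\le k^{-r}$, and $\|u_k-u_*\|=O((\ln(k)/k)^r)$.

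**Remark 4.5.** The proofs of Theorems 4.1 and 4.3 use only that $S$ is a bounded operator on a Hilbert space with (1), that $C$ is closed and convex, and that $\mathbf P$ is feasible. So both theorems hold in every space dimension. They also hold for the corresponding parabolic equation with zero initial state and control in the whole space-time cylinder, where (1) follows from the energy identity.

## 5 Convergence for the weight one

We now consider the pure prox iteration, $\theta_k=1$. For two bounds we prevent an abrupt change of sign of the multiplier by the following rule, in which $\mu_{-1}=0$.

**Switching rule.** *In step $k$, the upper bound is imposed only where $\mu_k\ge0$ and $\mu_{k-1}\ge0$. The lower bound is imposed only where $\mu_k\le0$ and $\mu_{k-1}\le0$.*

If $y_a\equiv-\infty$, all multipliers are nonnegative and the rule has no effect. In general, Lemma 3.1 applies with a larger box in place of $C$. The identities (9) and (10) remain valid, since they use only the first equation in (3) and the definition of $w_{k+1}$.

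### 5.1 A pointwise estimate

At each point of $\Omega$, the number $|\mu_k|$ will behave like the height of a particle above an inelastic floor, as in time-stepping schemes for impact problems [14]. The next lemma shows that the mean kinetic energy of such particles tends to zero if the upward forces do.

**Lemma 5.1.** *Let $0\le m_k\in L^\infty(\Omega)$ for $k\ge0$, and $d_k=m_k-m_{k-1}$ for $k\ge1$. Assume that $\|m_k\|_{L^1(\Omega)}\le c$, $\|d_k\|\le c$ and $\|d_{k+1}-d_k\|\to0$. Assume that there are numbers $D>0$ and $0\le\delta_k\to0$ such that for $k\ge1$*
$$d_{k+1}\ge d_k-D\ \text{ on }\Omega,\qquad d_{k+1}\le d_k+\delta_k\ \text{ on }\{m_{k+1}>0\}.\tag{13}$$
*Then $\lim_{n\to\infty}\frac1n\sum_{k=1}^n\|d_k\|^2=0$.*

**Proof.** For every $n$ we have $nd_k=m_{k+n}-m_k-\sum_{j=1}^n(d_{k+j}-d_k)$. Hence $\limsup_k\|d_k\|_{L^1(\Omega)}\le2c/n$, so $d_k\to0$ in $L^1(\Omega)$.

Next we treat the positive parts. Let $\delta>0$ and choose $n\ge1$ with $\delta_k\le\delta$ for $k\ge n$. We claim that
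$$(d_k)_+^2\le(d_n)_+^2+2\delta m_k\qquad\text{for }k\ge n .$$
This holds for $k=n$. The induction step is trivial where $d_{k+1}\le0$. Where $d_{k+1}>0$ we have $m_{k+1}>0$, so (13) gives
$$d_{k+1}^2-(d_k)_+^2\le2d_{k+1}\big(d_{k+1}-(d_k)_+\big)\le2\delta(m_{k+1}-m_k).$$
This proves the claim. It implies $(d_k)_+^2\le\big(\|d_n\|_{L^\infty(\Omega)}+\sqrt{2\delta m_k}\big)|d_k|$, and therefore $\limsup_k\|(d_k)_+\|^2\le c\sqrt{2\delta c}$. Since $\delta$ was arbitrary,
$$\|(d_k)_+\|\to0 .\tag{14}$$

For the negative parts $p_k=(d_k)_-$ we define $e_k=p_k^2+3Dm_k$ and show that for $k\ge1$
$$e_{k+1}^{3/2}+Dp_{k+1}^2\le e_k^{3/2}+8D^{3/2}m_{k+1}^{1/2}(d_{k+1})_+ .\tag{15}$$
Where $d_{k+1}<0$, we have $p_{k+1}\le p_k+D$ by (13). Thus $p_{k+1}^2-p_k^2\le2Dp_{k+1}$. Since $m_{k+1}=m_k-p_{k+1}$, it follows that $e_k-e_{k+1}\ge Dp_{k+1}$. Hence
$$e_k^{3/2}-e_{k+1}^{3/2}\ge e_{k+1}^{1/2}(e_k-e_{k+1})\ge Dp_{k+1}^2 .$$
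Where $d_{k+1}\ge0$, we have $p_{k+1}=0$ and
$$e_{k+1}^{3/2}-e_k^{3/2}\le(3D)^{3/2}\big(m_{k+1}^{3/2}-m_k^{3/2}\big)\le\tfrac32(3D)^{3/2}m_{k+1}^{1/2}d_{k+1}.$$
So (15) holds in both cases.

By (14), the integral of the last term in (15) tends to zero. The function $e_1$ is bounded. Integration and summation of (15) therefore give $\frac1n\sum_{k=1}^n\|p_k\|^2\to0$. Together with (14) this is the assertion. $\square$

### 5.2 Convergence of the generated controls

**Theorem 5.2.** *Assume that there is a Slater control. Let $\lambda>0$ and $\theta_k=1$, and let the switching rule be used. Then the multipliers $\mu_k$ are bounded in $L^1(\Omega)$ and*
$$\lim_{k\to\infty}\|u_k-u_*\|=0 .$$

**Proof.** By Lemma 3.1, $\mu_{k+1}$ can be positive only where the upper bound is imposed in step $k$, and then $w_{k+1}=y_b$. The corresponding statement holds for the lower bound. Hence at almost every point
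$$\mu_{k-1},\ \mu_k,\ \mu_{k+1}\ \text{ are all nonnegative or all nonpositive.}\tag{16}$$
In particular, in step $k$ the upper bound is imposed where $\mu_k>0$ and the lower bound where $\mu_k<0$. Therefore
$$(w_{k+1},\mu_{k+1})=\sigma(\mu_{k+1}),\qquad(w_{k+1},\mu_k)\le\sigma(\mu_k).\tag{17}$$

*Step 1: Decrease of the energy.* Define $F_k=\Phi(\mu_k)+\omega_*+\frac12|\eta_k|_M^2$. By (6) and (9) we have $F_k\ge\frac14|u_k-u_*|_W^2$, so convergence follows once $F_k\to0$.

From (17) we get $\Phi(\mu_{k+1})-\Phi(\mu_k)\le(g_{k+1},\mu_{k+1}-\mu_k)$. By (9) and (10) with $\alpha_k=0$, this reads
$$F_{k+1}+\tfrac1\lambda(B\eta_{k+1},\eta_{k+1})+\tfrac12|\eta_{k+1}-\eta_k|_M^2\le F_k .$$
Thus $(F_k)_k$ is nonincreasing, $(u_k)_k$ and $(\eta_k)_k$ are bounded, and $\|\eta_{k+1}-\eta_k\|\to0$. By (5), also $\|SM\eta_k\|\to0$. Since $SM$ is injective, $\eta_k\to0$ weakly.

By (2) we have $S\bar u+\bar\epsilon\operatorname{sign}\mu_k\in C$, and hence
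$$\Phi(\mu_k)\ge\sigma(\mu_k)-K(\bar u)-(S\bar u,\mu_k)\ge\bar\epsilon\|\mu_k\|_{L^1(\Omega)}-K(\bar u).$$
So $(\mu_k)_k$ is bounded in $L^1(\Omega)$.

*Step 2: Asymptotic feasibility.* By (9) and (F1),
$$u_{k+1}-u_k=-\tfrac1\lambda MS^*\eta_{k+1}-M(\eta_{k+1}-\eta_k)\to0\quad\text{in }L^2(\Omega).$$
Hence $\|w_k-y_k\|\to0$ and $\|w_{k+1}-w_k\|\to0$.

Let $k\ge2$. Where the upper bound is not imposed in step $k$, we have $w_k=y_a$ or $w_{k-1}=y_a$. So at almost every point one of $w_{k-1},w_k,w_{k+1}$ is at most $y_b$. Likewise one of them is at least $y_a$. Therefore the $L^2$-distance from $y_k$ to $C$ tends to zero. By (F1), the sequence $(y_k)_k$ is relatively compact in $L^\infty(\Omega)$, and all its limit points lie in $C$. It follows that
$$\|(y_k-y_b)_+\|_{L^\infty(\Omega)}+\|(y_a-y_k)_+\|_{L^\infty(\Omega)}\to0 .\tag{18}$$

*Step 3: The kinetic energy.* We have $\eta_k=-\kappa u_k-S^*(y_k-y_d+\mu_k)$ and $\lambda(u_{k+1}-u_k)=w_{k+1}-y_{k+1}$. Hence
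$$\eta_{k+1}-\eta_k=\tfrac\kappa\lambda(y_{k+1}-w_{k+1})+r_k,\qquad r_k=-S^*\big(y_{k+1}-y_k+\tfrac1\lambda\eta_{k+1}\big).\tag{19}$$
By (F1), $r_k\to0$ in $L^\infty(\Omega)$.

Put $m_k=|\mu_k|$ and $d_k=m_k-m_{k-1}$, and let $k\ge1$. By (16),
$$\lambda|d_k|=|\eta_k|,\qquad\lambda|d_{k+1}-d_k|=|\eta_{k+1}-\eta_k| .$$
Where the three multipliers in (16) are nonnegative, the upper bound is imposed in step $k$. There (19) gives
$$\lambda(d_{k+1}-d_k)\ge\tfrac\kappa\lambda(y_{k+1}-y_b)+r_k,\quad\text{with equality if }m_{k+1}>0 .$$
The remaining points occur only if $y_a\in L^\infty(\Omega)$. There the lower bound is imposed, and
$$\lambda(d_{k+1}-d_k)\ge\tfrac\kappa\lambda(y_a-y_{k+1})-r_k,\quad\text{with equality if }m_{k+1}>0 .$$
The right-hand sides are uniformly bounded. By (18), their positive parts tend to zero uniformly. Hence (13) holds.

Equation (19) with $k=0$, restricted to $\{\mu_1\ne0\}$, shows that $m_1$ is bounded. By (13) we have $m_{k+1}\le2m_k+\delta_k$, so each $m_k$ is bounded. Thus Lemma 5.1 applies. Since $\lambda\mu_n=\sum_{k=1}^n\eta_k$, it yields
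$$\frac1n\sum_{k=1}^n\|\eta_k\|^2\to0,\qquad\frac{\|\mu_n\|}n\to0 .\tag{20}$$

*Step 4: The duality gap.* By (4) and (17),
$$(g_k,\mu_k)=\Phi(\mu_k)+K(U(\mu_k))\qquad\text{for }k\ge1 .$$
The sequence $U(\mu_k)=u_k+M\eta_k$ is bounded. Its weak limit points are feasible for $\mathbf P$, by (18) and since $\eta_k\to0$ weakly. Hence $\liminf_kK(U(\mu_k))\ge\omega_*$, and
$$\Phi(\mu_k)+\omega_*\le(g_k,\mu_k)+o(1).\tag{21}$$
Since $B$ is self-adjoint and nonnegative and $\mu_0=0$, we have
$$\sum_{k=1}^n(B\eta_k,\mu_k)=\lambda\sum_{k=1}^n(B(\mu_k-\mu_{k-1}),\mu_k)\ge\tfrac\lambda2(B\mu_n,\mu_n)\ge0 .$$
Therefore (10) and summation by parts give
$$\sum_{k=1}^n(g_k,\mu_k)\le-\lambda\sum_{k=1}^n(\eta_k-\eta_{k-1},\mu_k)_M=-\lambda(\eta_n,\mu_n)_M+\sum_{k=1}^n(\eta_{k-1},\eta_k)_M .$$
By (20) the right-hand side is $o(n)$. With (20) and (21) we conclude that $\frac1n\sum_{k=1}^nF_k\to0$. The sequence $(F_k)_k$ is nonnegative and nonincreasing, so $F_k\to0$. $\square$

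## 6 Examples

In both examples $\Omega=(0,\pi)^2$ and the state equation is $-\Delta y+y=u$ with $\partial_ny=0$. Then (1) holds with $c_0=1$, and $\cos(jx_2)$ is an eigenfunction of $S$ with the eigenvalue $s_j=1/(1+j^2)$.

**Example 1.** We take $y_d=1-\cos(x_2)$ and $y_b=1$ from Example 5 in [6], with $y_a\equiv-\infty$ and a control cost $\kappa\in(0,\frac12)$. The unconstrained optimal state is
$$S\hat u=\frac1{1+\kappa}-\frac{\cos(x_2)}{1+4\kappa}.$$
Its maximum exceeds one, so $K'(u_*)\ne0$. Moreover $y_*\not\equiv1$, since constant controls slightly less than one are feasible and better than $u\equiv1$. By Proposition 3.2, there is no fixed $\lambda$ and $\varepsilon$ for which the iteration of [6] converges strongly to $u_*$.

The control $\bar u=0$ is a Slater control. By Theorem 5.2, the iteration with $\varepsilon=0$ converges for every fixed $\lambda$ once the term $-\lambda(\mu_k,u)$ is added to the objective function. For the weights $k/(k+3)$, Corollary 4.2 applies with $L=0$ and $c_1=3\pi^2/(4\kappa)$. It gives
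$$\kappa\|u_k-u_*\|^2+\|y_k-y_*\|^2\le\frac{45\pi^2}{4\kappa}\,\frac\lambda{k+2}.$$

**Example 2.** On a class of problems with $\omega_*-\omega(\beta)\le c\beta$ and common constants $c$, $c_1$ and $\kappa$, Theorem 4.1 gives the uniform order $k^{-1/2}$. We show that in general no choice of weights in $[0,1]$ improves this order.

As in Example 2 of [6], let the bounds coincide, $y_a=y_b=Su_*$. Let $y_d=0$, and let $u_*$ be a multiple of $\cos(jx_2)$ with $\|u_*\|_{H^1(\Omega)}=1$. With $s=s_j$ we have $\|u_*\|^2=s$ and $u^\beta=\frac s{s+\beta}u_*$. Hence, for all $j$,
$$\omega_*-\omega(\beta)=\frac{(\kappa+s^2)s}2\Big(1-\frac{s^2}{(s+\beta)^2}\Big)\le(\kappa+1)\beta .$$
For $\theta_k=k/(k+3)$, Theorem 4.1 therefore yields $\kappa\|u_k-u_*\|^2\le30(\kappa+1)\lambda/(k+2)$.

For arbitrary weights $\theta_k\in[0,1]$ we have $u_k=\rho_ku_*$ with $\rho_0=0$ and $\rho_{k+1}=(s+\lambda\theta_k\rho_k)/(s+\lambda)\in[0,1]$. Thus $1-\rho_{k+1}\ge\frac\lambda{s+\lambda}(1-\rho_k)$, and
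$$\|u_k-u_*\|^2\ge s\exp(-2ks/\lambda).$$
Since $s_0=1$ and $s_{j+1}\ge s_j/3$, for every $k\ge\lambda$ there is $j$ with $\lambda/(3k)\le s_j\le\lambda/k$. For this $j$ we obtain $\|u_k-u_*\|^2\ge\exp(-2)\,\lambda/(3k)$.

For comparison, apply the classical augmented Lagrangian method with a fixed penalty $\gamma>0$ and initial multiplier zero to the same problems. Its controls satisfy
$$W(\tilde u_{k+1}-\tilde u_k)+\gamma S^2(\tilde u_{k+1}-u_*)=0,\qquad\tilde u_0=0 .$$
Hence $\|\tilde u_k-u_*\|^2\ge s\exp(-2k\gamma s^2/\kappa)$. Choosing $s_j$ of the order $\sqrt{\kappa/(\gamma k)}$, we see that its worst-case error is at least of the order $k^{-1/4}$. This comparison does not concern variants with explicit extrapolation in the sense of [7].

## 7 Conclusion

For problem $\mathbf P$, the Lavrentiev parameter need not tend to zero if the multiplier is centered together with the control. All auxiliary problems then have the same operators and multipliers in $L^2(\Omega)$. They can be treated by the methods developed for the non-prox regularization, for example those in [9, 10]. With the weights $k/(k+3)$, the error after $k$ steps is controlled by the optimal value of the non-prox problem with the parameter $5\lambda/(k+2)$, although that problem is never solved.

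Our results assume that the auxiliary problems are solved exactly. They do not cover control constraints or the case $\kappa=0$. For the weight one we have proved no rate, and we do not know whether the switching rule can be omitted when there are two bounds.
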